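# Sharp Trade-Offs between Utility and the Number of Active Schedules in Two Wireless Interference Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Column generation for joint congestion control and scheduling ends with a list of schedules that the network must store and time-share. We determine the worst-case order of the utility loss when this list has at most $q$ members. Links have unit rate, each node or channel serves at most $\Delta\ge 8$ links, and $q$ is at least a constant multiple of $\Delta$. For nonnegative concave utilities, the relative loss is $\Theta(\Delta/q)$ under node-exclusive interference. If links that share a channel also conflict, it is $\Theta(\sqrt{\Delta/q})$, provided that routes have at most $2^\Delta$ hops. Neither bound depends on the size of the network. Weighted proportional fairness obeys the same laws, except that the square root needs two-hop routes. For nonnegative concave utilities and routes of at most $H$ hops, we also give an algorithm that reaches a fraction $(1-\epsilon)/\rho$ of the optimum with $O(\Delta\epsilon^{-2}\log(2H/\epsilon))$ calls to a $\rho$-approximate scheduler. With shared channels and $\rho=1$, no column generation method can improve this count by more than the logarithmic factor.

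**Index Terms**—Cross-layer design, column generation, active schedules, imperfect scheduling, sparse convex combinations, locally testable codes.

## 1 Introduction

In a wireless network, link capacities are created by time-sharing among sets of links that can transmit together. These sets are called *schedules*, and there are usually exponentially many of them. Column generation [1], [2] builds a short list of schedules by repeatedly solving a maximum-weight scheduling problem. Zheng, Chen, Xia, and Fang [3] combine this method with an imperfect scheduler. They show that the approximation ratio $\rho$ of the scheduler carries over to the aggregate utility once no improving schedule is found at the optimal prices of the restricted problem.

The experiments in [3] record two costs besides utility. One is the number of calls to the scheduler. The other is the number of *active* schedules, those with a positive time share at the end, which the nodes must store and coordinate. On one network with 15 nodes, the variants of the algorithm make between 15 and 300 calls and end with between 15 and 49 active schedules. This raises a question about the network itself. How many active schedules does a nearly optimal solution require, and must that number grow with the network?

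We answer the question for two interference models. The first is the node-exclusive model used in the experiments of [3]. In the second, which we call the shared-channel model, each link is also assigned a channel, and links on the same channel conflict. Let $\Delta$ bound the number of links at a node or on a channel. Our results for unit-rate links are as follows:

- In the node-exclusive model, $\Theta(\Delta/\epsilon)$ active schedules are sufficient, and necessary in the worst case, for a small loss $\epsilon$. The lower bound holds on a tree.
- In the shared-channel model with $\Delta\ge8$ and routes of at most $2^\Delta$ hops, the number is $\Theta(\Delta/\epsilon^2)$. The lower bound allows arbitrary schedules and arbitrary real time shares, and it is the main technical result.
- For weighted proportional fairness, the second factor $1/\epsilon$ appears only when shared channels and multihop routes are both present.
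- For the utilities admitted in [3] and routes of bounded length, the number of scheduler calls can also be made independent of the network size, while the ratio $\rho$ is kept up to a factor $1-\epsilon$.

We next review the closest earlier work. Carathéodory's theorem gives an exact optimum with at most one more schedule than there are links. Random sampling gives sparse approximate convex combinations, an idea due to Maurey (see [4]). The resulting order $1/\epsilon^2$ is tight for general polytopes [5]. Multiplicative-weight methods for general packing and covering problems [6] have iteration bounds that grow at least logarithmically with the number of constraints. Klein and Young [7] prove corresponding lower bounds by showing that good solutions need large support.

The lower bounds in [5] and [7] use random or Hadamard-type lists of columns. They do not apply to a network, where every conflict-free set is available and schedules can be recombined locally. That freedom matters, since in the node-exclusive model it beats the sampling bound. For crossbar switches, Towles and Dally [8] obtain short lists by rounding the demands and edge-coloring. Our node-exclusive upper bound is their idea combined with the Goldberg–Seymour theorem [9]. Valls, Iosifidis, and Tassiulas [10] obtain $O(\log(1/\epsilon))$ switch configurations, with a constant that grows with the number of ports.

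For the shared-channel lower bound, we build a network in which local recombination does not help. The tools come from hardness of approximation: linearity testing [11], [12], the long code and its product test [13], expander replacement [14], and the cycle gadget for three-dimensional matching [15]. Our bounds use no complexity assumption. To our knowledge, the matching size-independent bounds and the size-independent count of scheduler calls are new.

Section 2 defines the problem and states the trade-off. Section 3 proves the upper bounds, and Section 4 treats imperfect scheduling. Section 5 constructs the worst-case examples, and Section 6 concludes. Appendix A states the results that we cite. The longer proofs are in Appendix B.

## 2 Problem Description

### 2.1 Network Model

The network is a finite directed graph with link set $E$. Each link uses three *resources*: its two end nodes and its channel. A schedule is a set of links, no two of which share a resource. We identify it with its 0/1 rate vector. This is the *shared-channel model*. The *node-exclusive model* is the special case in which every link has a private channel. The network has *degree at most* $\Delta$ if no resource is used by more than $\Delta$ links.

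Let $\mathcal C$ be the convex hull of the schedules. Each source $s$ sends at rate $x_s\ge0$ along a fixed path $p_s$ of at most $H$ links. The load of link $e$ is $y_e(x)=\sum_{s:e\in p_s}x_s$. The master problem is

$$U^*=\max\Big\{U(x):=\sum_sU_s(x_s)\ :\ y(x)\le c,\ c\in\mathcal C,\ x\ge0\Big\}.\tag{1}$$

We consider two classes of utilities.

- *Regular utilities* are those of [3]. Each $U_s$ is increasing, strictly concave, twice continuously differentiable, and nonnegative on $[0,\infty)$, and $U_s'(0)$ is finite.
- *Logarithmic utilities* have the form $U_s(x_s)=w_s\ln x_s$ with $w_s>0$. They give weighted proportional fairness.

A regular utility satisfies

$$U_s(\theta x_s)\ge\theta U_s(x_s),\qquad 0\le\theta\le1.\tag{2}$$

### 2.2 The Loss with $q$ Active Schedules

A vector $c\in\mathcal C$ is *$q$-sparse* if it is a convex combination of at most $q$ schedules. A rate vector $x$ is *$q$-feasible* if $y(x)\le c$ for some $q$-sparse $c$. Let $U^{(q)}$ be the supremum of $U$ over the $q$-feasible vectors. Thus $U^{(q)}$ is the value of the best restricted master problem with $q$ columns.

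The *loss* is $1-U^{(q)}/U^*$ for regular utilities. For logarithmic utilities, it is $(U^*-U^{(q)})/\sum_sw_s$, which is the drop in the logarithm of the weighted geometric mean rate.

**Theorem 1: The trade-off.** *Let $\Delta\ge8$, $q\ge3200\Delta$, and $1\le H\le2^\Delta$. The supremum of the loss, over all instances with degree at most $\Delta$ and routes of at most $H$ links, has the order shown in Table 1. The implied constants are absolute. In the node-exclusive model, the restriction on $H$ is not needed.*

TABLE 1
Worst-Case Loss with $q$ Active Schedules

| Model | Regular | Logarithmic, $H=1$ | Logarithmic, $H\ge2$ |
|---|---|---|---|
| Node-exclusive | $\Theta(\Delta/q)$ | $\Theta(\Delta/q)$ | $\Theta(\Delta/q)$ |
| Shared-channel | $\Theta(\sqrt{\Delta/q})$ | $\Theta(\Delta/q)$ | $\Theta(\sqrt{\Delta/q})$ |

**Proof.** The upper bounds are Theorems 3, 4, and 5. The lower bounds are Theorems 8 and 12. □

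## 3 Reducing the Number of Active Schedules

All our upper bounds produce a *frame* of $q$ equal slots with one schedule in each slot. Unequal time shares therefore do not improve the worst-case order of the loss.

**Fact 2.** *Suppose each link asks for an integer number of slots, and the requests at every resource sum to at most $D$. Then at most $3D$ slots meet all requests. In particular, $3\Delta$ schedules cover $E$.*

**Proof.** Replace each link by one copy per requested slot. Each copy conflicts with at most $3(D-1)$ others, so greedy coloring suffices. □

### 3.1 The Node-Exclusive Model

**Theorem 3: Rounding.** *In the node-exclusive model, let $q>2\Delta$. If $x$ is feasible for (1), then $(1-2\Delta/q)x$ is $q$-feasible. Hence the loss is at most $2\Delta/q$ for regular utilities and at most $-\ln(1-2\Delta/q)$ for logarithmic utilities.*

**Proof.** Let $y(x)\le c\in\mathcal C$ and $k=q-2\Delta$. Greedy edge coloring covers $E$ with $2\Delta-1$ matchings. The integer requests $\lceil kc_e\rceil\le kc_e+1$ can therefore be covered fractionally by matchings of total weight $k+2\Delta-1$. By the Goldberg–Seymour theorem (Appendix A), $q$ slots meet them. Link $e$ then has capacity at least $kc_e/q$. The bound for regular utilities follows from (2). □

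### 3.2 The Shared-Channel Model

Here we sample the schedules and then repair the shortfalls. The input is any feasible $x$, for example the output of column generation, together with a time-sharing $c\ge y(x)$. Put

$$\Lambda=\Delta+\ln H,\qquad k=\big\lfloor q-18\sqrt{q\Lambda}\big\rfloor,\qquad a=\big\lceil\sqrt{k/\Delta}\,\big\rceil.$$

**Algorithm 1. Sampling and repair**

- Step 1: Fill $k$ slots with schedules drawn independently according to the time shares. Let $k_e$ be the number of these slots that contain $e$, and let $d_e=[kc_e-k_e]_+$.
- Step 2: Call a resource *heavy* if the sum of $d_e$ over its links exceeds $3\sqrt{k\Lambda}$. Every link requests $a$ further slots. A link that uses no heavy resource requests another $\lceil d_e\rceil$. Meet the requests by Fact 2.
- Step 3: Let $k'_e$ be the total number of slots that contain $e$. Put $R_s=\max\{1,\max_{e\in p_s}kc_e/k'_e\}$ and $\theta_s=k/(qR_s)$. Source $s$ sends at rate $\theta_sx_s$.

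**Theorem 4: Bound for sampling and repair.** *If $q\ge1600\Lambda$, then the output of Algorithm 1 is $q$-feasible, and every source satisfies*

$$\mathbb E[1/\theta_s]\le\exp\big(70\sqrt{\Lambda/q}\big).$$

*Consequently, the loss is at most $70\sqrt{(\Delta+\ln H)/q}$ for both classes of utilities.*

**Proof.** See Appendix B. □

### 3.3 Single-Hop Proportional Fairness

A single-hop source with a logarithmic utility gains from a surplus of slots, and to first order this gain cancels the loss from a shortfall. The next proof is the usual analysis of Laplace's add-one estimator.

**Theorem 5: Single-hop bound.** *In the shared-channel model with logarithmic utilities, $H=1$, and $q>3\Delta$, the loss is at most $-\ln(1-3\Delta/q)$.*

**Proof.** Let $(x,c)$ be optimal. Draw $k=q-3\Delta$ schedules as in Step 1, and append $3\Delta$ schedules that cover $E$. Every source on link $e$ can then use its optimal rate multiplied by $(k_e+1)/(qc_e)$. Since $k_e$ is binomial,

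$$\mathbb E\frac1{k_e+1}=\frac{1-(1-c_e)^{k+1}}{(k+1)c_e}\le\frac1{kc_e}.$$

By Jensen's inequality, the expected decrease of $\ln x_s$ is at most $\ln(q/k)$. □

## 4 Generating the Schedules with Imperfect Global Scheduling

Algorithm 1 shortens a list that has already been computed. We now bound the number of scheduler calls needed to compute a good list. Given link prices $\lambda\ge0$, a *$\rho$-approximate scheduler* returns a schedule $b$ with

$$\lambda\cdot b\ge\frac1\rho\max_{c\in\mathcal C}\lambda\cdot c.\tag{3}$$

The greedy scheduler has $\rho=2$ in the node-exclusive model and $\rho=3$ in the shared-channel model.

We use a multiplicative price update, as in [6], with an added term that resembles the fixed-share update of [16]. The added term is proportional to the utility that the link currently carries. This choice removes the dependence on the number of links and on the relative scales of the utilities. For $0<\epsilon<1/4$, put

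$$h=1+\big\lceil\epsilon^{-1}\ln(2H/\epsilon)\big\rceil,\qquad T=\lceil3\Delta h/\epsilon\rceil.$$

**Algorithm 2. Schedule generation with utility-weighted prices**

- Initialize: $\lambda(1)=0$. Repeat Steps 1–3 for $t=1,\dots,T$.
- Step 1: Let $x(t)$ maximize $U(x)-\lambda(t)\cdot y(x)$ subject to $x\ge0$ and $y_e(x)\le1$ for all $e$. Write $y(t)=y(x(t))$.
- Step 2: Call the scheduler with the prices $\lambda(t)$, and obtain $b(t)$.
- Step 3: With $W_e(t)=\sum_{s:e\in p_s}U_s(x_s(t))$, set
$$\lambda_e(t+1)=\lambda_e(t)\exp\big(\epsilon(y_e(t)-b_e(t))\big)+\frac{\epsilon^2}{H}W_e(t).\tag{4}$$
- Output: the frame consisting of $b(1),\dots,b(T)$ and $h$ copies of $3\Delta$ schedules that cover $E$.

Step 1 is a rate-control problem with fixed link capacities. It involves no scheduling. The algorithm does not need to know $\rho$.

**Theorem 6: Bound with imperfect scheduling.** *For regular utilities and $0<\epsilon<1/4$, the frame produced by Algorithm 2 supports rates of aggregate utility at least $(1-4\epsilon)U^*/\rho$. The number of scheduler calls is $T=O(\Delta\epsilon^{-2}\ln(2H/\epsilon))$.*

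**Proof.** See Appendix B. □

## 5 Worst-Case Examples

### 5.1 From Saturated Resources to Utilities

Both of our examples have the following form. There is a set $K$ of resources such that each link $e$ uses $\mu_e\in\{1,2,3\}$ members of $K$. There is a target vector $z\in\mathcal C$, which is an average of schedules that use every member of $K$. Hence $\mu\cdot z=|K|$. Finally, there is a possibly empty family of disjoint *pairs* of links. The two links of a pair form a two-hop path and have the same positive value of $z$.

For $c\in\mathcal C$, define

$$u(c)=|K|-\mu\cdot c,\qquad D(c)=\sum_e[z_e-c_e]_+,\qquad J(c)=\sum_{\text{pairs }\{e,e'\}}|c_e-c_{e'}|.$$

Thus $u(c)\ge0$ is the time-average number of unused resources in $K$. Let $\psi(r)=r-1-\ln r\ge0$.

**Lemma 7.** *In this setting, the following hold.*

*(a) For all $c\in\mathcal C$, we have $u(c)\le3D(c)$ and $J(c)\le6D(c)$.*

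*(b) Suppose that $D(c)\ge\delta|K|$ for all $q$-sparse $c$. Then, for every $\delta'<\delta$, the network has a single-hop instance with regular utilities, all of slope at most 1, whose loss is at least $\delta'$.*

*(c) Put one source on each pair, and one on each unpaired link with $z_e>0$. Let $z_s$ be the value of $z$ on $p_s$. Use logarithmic utilities with $w_s=z_s\sum_{e\in p_s}\mu_e$. Then $\sum_sw_s=|K|$, and whenever $x>0$ and $y(x)\le c\in\mathcal C$,*

$$U^*-U(x)\ge u(c)+J(c)+\sum_sw_s\psi(x_s/z_s).\tag{5}$$

**Proof.** See Appendix B. □

### 5.2 A Tree

**Theorem 8: Node-exclusive lower bound.** *Let $q\ge\Delta\ge3$. For each class of utilities, there is a single-hop node-exclusive instance on a tree of degree at most $\Delta$ whose loss is at least $\Delta/(400q)$.*

**Proof.** Let $L=\lceil2q/(\Delta-2)\rceil\le7q/\Delta$. Take a path with nodes $v_1,v'_1,v_2,\dots,v'_{L-1},v_L$, and attach $\Delta-2$ pendant links to every $v_i$. Let $K$ consist of the path nodes, so that $|K|\le14q/\Delta$. There are no pairs.

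A pendant link at $v_i$, together with the perfect matching of the path with $v_i$ deleted, uses all of $K$. Let $z$ be the average of these schedules. There are at least $2q$ pendant links. They have equal values of $z$, which sum to 1.

Consider a $q$-sparse $c$. Let $E'$ consist of the pendant links that are not the only pendant link in any of its $q$ schedules. Write $z(E')$ for the sum of $z$ over $E'$, and similarly for $c$. Then $z(E')\ge1/2$.

A schedule with $j$ pendant links has at most $L-j$ path links, so it leaves at least $j-1$ of the nodes $v'_i$ unused. Only schedules with $j\ge2$ serve $E'$, and for them $j\le2(j-1)$. Therefore $c(E')\le2u(c)$.

If $u(c)\ge1/8$, then $D(c)\ge1/24$, and the right side of (5) is at least $1/8$. Otherwise, $c(E')\le1/4\le z(E')/2$, so $D(c)\ge1/4$. In this case, Jensen's inequality shows that the last sum in (5) is at least $z(E')\psi(1/2)>1/24$. Since $1/(24|K|)\ge\Delta/(336q)$, Lemma 7 gives the result. □

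### 5.3 A Shared-Channel Network

We now build a network with a prescribed family of ideal schedules. The construction has two properties. First, a schedule that wastes few resources must be close to an ideal one on the paired links. Second, no $q$ ideal schedules can balance the pairs.

Fix $q\ge\Delta\ge8$. Put $N=\Delta-1$ and $[N]=\{1,\dots,N\}$. Let $\Omega$ be a set of size $M=4Nq^3$, and let $\mathcal P$ be its power set, with $+$ denoting symmetric difference. Let $\Pi$ be the set of maps $\pi:\Omega\to[N]$ that take every value equally often. Throughout this section, the constants in $O(\cdot)$ are absolute.

#### 5.3.1 The Cubes

A *cube* has one node for each set $B\subseteq[N]$. The node is even or odd according to $|B|$. For each even $B$ and each $i\in B$, a *cube link* with label $i$ joins $B$ to $B\setminus\{i\}$. Each cube node also has a pendant link to a private node.

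At each even node, split the cube links into pairs, in the same way in every cube. Direct each pair as a two-hop path through that node. The two links of a pair have different labels.

Take $|\mathcal P|^2$ disjoint cubes for every index $(\pi,A'')\in\Pi\times\mathcal P$. The total number of cube nodes is $n=|\Pi||\mathcal P|^32^N$. Each cube has $N2^{N-2}$ cube links, so there are $nN/8$ pairs in all.

#### 5.3.2 The Boolean System

Associate a bit $g_v$ with each cube node $v$. Consider four families of tests on these bits and on a table $F:\mathcal P\to\{0,1\}$, with arithmetic modulo 2:

$$\begin{aligned}
&\text{(T1)}\quad F(A)+F(A+\Omega)=1,\\
&\text{(T2)}\quad F(A)+F(A')=F(A+A'),\\
&\text{(T3)}\quad F(A)F(A')=F((A\cap A')+A'')+F(A''),\\
&\text{(T4)}\quad g_v=F(\pi^{-1}(B)+A'')+F(A'').
\end{aligned}$$

Each family has $n$ tests. In (T1)–(T3), every choice of the sets occurs equally often. In (T4), there is one test for each cube node $v$, where $v$ is the node $B$ of a cube with index $(\pi,A'')$. Within each family, each argument of $F$ is uniformly distributed on $\mathcal P$.

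Replace every occurrence of $F(A)$ in a test by a new variable, called a *copy* of $A$. Place an expander from Appendix A on the copies of each $A$, and add an equality constraint for each of its edges. The tests and the equalities form a system with $O(n)$ variables and constraints. Every variable occurs in $O(1)$ constraints. Every constraint has at most four variables and at most eight satisfying assignments, and at most four of these set any given variable to 1.

For $\omega\in\Omega$, the *ideal assignment* gives each copy of $A$ the value $\mathbf 1[\omega\in A]$ and gives $g_v$ the value $\mathbf 1[\pi(\omega)\in B]$. It satisfies every constraint.

**Lemma 9.** *If an assignment violates $f$ constraints, then for some $\omega\in\Omega$ it agrees with the ideal assignment of $\omega$ on all but at most $20f$ of the bits $g_v$.*

**Proof.** See Appendix B. □

#### 5.3.3 The Channels

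For each constraint, introduce a selector variable $\sigma_\tau$ for each satisfying assignment $\tau$. Replace the constraint by the following *conditions*:

- Exactly one of its selectors is true.
- For each of its variables $\xi$, exactly one of the literals $\neg\xi$ and $\sigma_\tau$, where $\tau(\xi)=1$, is true.

These conditions hold precisely when the constraint is satisfied and the true selector names the assignment.

Represent each variable, including each selector, by a separate even cycle of links on new nodes. If the variable occurs $r$ times in the conditions, counting those added below, its cycle has $2(r+1)$ links. The links are marked true and false alternately. Give each positive occurrence its own true link, and each negated occurrence its own false link. Put the links that represent the literals of a condition on one channel, with a different channel for each condition.

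For each cube node $v$, add one more condition, again with its own channel. Its members are the pendant link of $v$ and a literal, which is $g_v$ if $v$ is even and $\neg g_v$ if $v$ is odd. The condition says that the pendant link is active exactly when the literal is false.

All other links have private channels. Directions that have not been specified are arbitrary. A channel serves at most eight links, and a node at most $N+1$. Hence the degree is at most $\Delta$.

Let $K$ consist of the cycle nodes, the cube nodes, and the channels of the conditions. Then $|K|=O(n)$, and every link uses a member of $K$.

For $\omega\in\Omega$, extend the ideal assignment to the selectors. The *ideal schedule* $I_\omega$ consists of the following links:

- in each cycle, the true links or the false links, according to the value of the variable;
- the pendant links whose literals are false;
- in each cube with map $\pi$, all cube links with label $\pi(\omega)$.

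With $i=\pi(\omega)$, the cube nodes whose pendant links are inactive are the even sets that contain $i$ and the odd sets that do not. The links with label $i$ match these nodes perfectly. Thus $I_\omega$ is a schedule, and it uses every member of $K$.

Let $z$ be the average of $I_\omega$ over $\Omega$. Every cube link has $z_e=1/N$, so the network has the form required in Section 5.1.

#### 5.3.4 The Lower Bound

**Lemma 10: Rigidity.** *There is an absolute constant $C_1\ge1$ such that every schedule $I$ differs from some $I_\omega$ in at most $C_1u(I)$ cube links.*

**Lemma 11: Imbalance.** *Every convex combination $c'$ of at most $q$ ideal schedules satisfies $J(c')\ge(n/16)\sqrt{N/q}$.*

**Proofs.** See Appendix B. □

**Theorem 12: Shared-channel lower bound.** *There is an absolute constant $\kappa>0$ with the following property. For all $q\ge\Delta\ge8$, some shared-channel network of degree at most $\Delta$ has both a single-hop instance with regular utilities and an instance with logarithmic utilities and routes of at most two hops, each with loss at least $\kappa\sqrt{\Delta/q}$.*

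**Proof.** Let $c$ be $q$-sparse. Replace each of its schedules by the ideal schedule from Lemma 10, and keep the time shares. Call the result $c'$. Since $u$ is affine, the $\ell_1$ distance between $c$ and $c'$ on the cube links is at most $C_1u(c)$. Lemma 11 gives

$$J(c)+C_1u(c)\ge J(c')\ge\frac n{16}\sqrt{N/q}.$$

We have $|K|=O(n)$ and $N\ge\Delta/2$. Hence $u(c)+J(c)\ge10\kappa|K|\sqrt{\Delta/q}$ for an absolute constant $\kappa>0$. Lemma 7(c) now gives the logarithmic instance. By Lemma 7(a), $D(c)\ge(u(c)+J(c))/9$, so Lemma 7(b) gives the regular instance. □

The experiments in [3] start from the single-link TDMA schedules and do not count them. Supplying these schedules for free does not change the bound.

**Corollary 13: Number of scheduler calls.** *Let $\Delta\ge8$, and let $\epsilon>0$ be smaller than a suitable absolute constant. There is a single-hop shared-channel instance of degree at most $\Delta$, with regular utilities, on which utility $(1-\epsilon)U^*$ requires $\Omega(\Delta/\epsilon^2)$ active schedules with more than one link. Hence any method that time-shares only the outputs of the scheduler, single-link schedules, and $3\Delta$ further schedules needs $\Omega(\Delta/\epsilon^2)$ calls, even when $\rho=1$.*

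**Proof.** Apply Theorem 12 with $q=\lfloor\kappa^2\Delta/(4\epsilon^2)\rfloor$, which gives a loss of at least $2\epsilon$. Take many disjoint copies of the instance. Any $q$ schedules restrict to at most $q$ schedules on each copy, so the loss remains at least $2\epsilon$. Single-link schedules add at most 1 to the total capacity, and hence at most 1 to the utility. With enough copies, this is less than $\epsilon U^*$. □

**Remark.** The network in Theorem 12 has size exponential in a polynomial of $q$, and we claim no geometric realization of it. The theorem limits the guarantees that can hold for all networks of a given degree. It does not predict the number of schedules needed on a small or typical network.

## 6 Conclusions

For bounded degree and bounded route length, the number of active schedules needed for nearly optimal utility does not grow with the network. Its worst-case order is $\Delta/\epsilon$ under node-exclusive interference. With one shared channel per link, it becomes $\Delta/\epsilon^2$ in the range covered by Theorem 1. For regular utilities, a suitable list can be generated with an imperfect scheduler in a size-independent number of calls, at essentially no cost in the approximation ratio.

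Three questions are left open. We do not know whether the term $\ln H$ in Theorem 4 is needed for very long routes. A logarithmic factor separates Theorem 6 from Corollary 13. Finally, we do not know whether $O(\Delta/\epsilon)$ scheduler calls suffice in the node-exclusive model.

## Appendix A

## Results Used in the Proofs

**Goldberg–Seymour theorem [9].** The chromatic index of a loopless multigraph is at most its fractional chromatic index plus one. In particular, suppose that matchings with nonnegative weights of total $W$ cover each edge $e$ of a multigraph with weight at least $m_e$, where the $m_e$ are integers. Then there is a list of at most $W+1$ matchings that contains each $e$ at least $m_e$ times.

**Linearity testing [11], [12].** Suppose that $F:\mathcal P\to\{0,1\}$ fails (T2) for at most a fraction $\beta$ of the pairs $(A,A')$. Then, for some $Z\subseteq\Omega$, the table $F$ differs from $\ell_Z(A)=|A\cap Z|\bmod2$ on at most a fraction $\beta$ of $\mathcal P$.

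**Expanders (see [14], [17]).** There is an absolute constant $d_0$ such that every finite vertex set carries a multigraph of maximum degree at most $d_0$ in which each set $X$ of at most half the vertices has at least $|X|$ outgoing edges.

**Concentration [18].** If $X$ is binomial with mean $m>0$, then $\Pr(m-X\ge r)\le\exp(-r^2/(2m))$ for $r\ge0$. If a function of $k$ independent variables changes by at most 1 when one variable is changed, then it exceeds its mean by $r\ge0$ with probability at most $\exp(-2r^2/k)$.

**Khintchine's inequality [19].** For independent uniform signs $\chi_j$ and real numbers $\alpha_j$, we have $\mathbb E|\sum_j\alpha_j\chi_j|\ge(\frac12\sum_j\alpha_j^2)^{1/2}$.

## Appendix B

## Additional Proofs

**Proof of Theorem 4.** Put $t=\sqrt{\Lambda/q}\le1/40$. Then $k\ge q(1-19t)\ge q/2\ge\Delta$. The requests of Step 2 at any resource sum to at most

$$a\Delta+3\sqrt{k\Lambda}+\Delta\le\sqrt{k\Delta}+2\Delta+3\sqrt{k\Lambda}\le6\sqrt{k\Lambda}.$$

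The frame therefore has at most $k+18\sqrt{k\Lambda}\le q$ slots, and we pad it to length $q$. By the definition of $R_s$, the new load of link $e$ is at most $k'_e/q$. Hence the output is $q$-feasible.

Fix a resource. The values $c_e$ on its links sum to at most 1, and $\mathbb Ed_e\le\sqrt{kc_e}$. By the Cauchy–Schwarz inequality, the sum of $d_e$ over these links has mean at most $\sqrt{k\Delta}$. Replacing one sampled schedule raises at most one count $k_e$ at this resource and lowers at most one, so it changes the sum by at most 1. The resource is therefore heavy with probability at most $\exp(-8\Lambda)$.

Let $\mathcal B_s$ be the event that $p_s$ uses a heavy resource. Then

$$\Pr(\mathcal B_s)\le3H\exp(-8\Lambda)\le H^{-2}.$$

Outside $\mathcal B_s$, every link of $p_s$ has $k'_e\ge kc_e$, and so $R_s=1$.

To bound $R_s$ on $\mathcal B_s$, let $X_e=d_e^2/(k_e+1)$. We always have $k'_e\ge k_e+a$ and $d_e-a\le d_e^2/(4a)$. Hence

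$$\frac{kc_e}{k'_e}-1\le\frac{d_e-a}{k_e+a}\le\frac{X_e}{4a}.$$

If $c_e=0$, then $X_e=0$. Otherwise, put $m=kc_e$ and $Y=d_e^2/m$. The binomial tail bound gives $\Pr(Y\ge r)\le\exp(-r/2)$, so $\mathbb EY^2\le8$ and $\mathbb EY^4\le384$. If $k_e\ge m/2$, then $X_e\le2Y$. If $k_e<m/2$, then $m<4Y$ and $X_e\le mY\le4Y^2$. Thus $\mathbb EX_e^2\le4\cdot8+16\cdot384\le80^2$.

The Cauchy–Schwarz inequality now gives

$$\mathbb E[R_s-1]\le\frac1{4a}\sum_{e\in p_s}\mathbb E[X_e\mathbf 1_{\mathcal B_s}]\le\frac{H\cdot80\cdot H^{-1}}{4a}\le29t.$$

Also, $q/k\le1+38t$. Therefore $\mathbb E[1/\theta_s]\le(1+38t)(1+29t)\le\exp(70t)$.

By Jensen's inequality, $\mathbb E\ln\theta_s\ge-70t$ and $\mathbb E\theta_s\ge1-70t$. Take $x$ optimal. Since $\theta_s\le1$, these bounds and (2) show that the expected loss is at most $70t$ for either class of utilities. Some outcome is at least as good as the expectation. □

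**Proof of Theorem 6.** Write $U_t=U(x(t))$, $P_t=\sum_e\lambda_e(t)$, and $\theta=(1-\epsilon)/(1+\epsilon)$. For $y,b\in[0,1]$, we have $(y-b)^2\le y+b$. Hence

$$\exp(\epsilon(y-b))\le1+\epsilon(y-b)+\epsilon^2(y+b)=1+\epsilon(1+\epsilon)(y-\theta b).$$

Moreover, $\sum_eW_e(t)\le HU_t$. Summing (4) over the links gives

$$P_{t+1}-P_t\le\epsilon(1+\epsilon)\,\lambda(t)\cdot\big(y(t)-\theta b(t)\big)+\epsilon^2U_t.\tag{6}$$

Let $x^*$ be optimal for (1). The vector $\theta x^*/\rho$ is allowed in Step 1. By (2) and (3),

$$U_t-\lambda(t)\cdot y(t)\ge\frac\theta\rho U^*-\frac\theta\rho\,\lambda(t)\cdot y(x^*)\ge\frac\theta\rho U^*-\theta\,\lambda(t)\cdot b(t).$$

Substitute this in (6), sum over $t$, and use $P_1=0$. The result is

$$\sum_{t=1}^TU_t-\frac{P_{T+1}}{\epsilon(1+2\epsilon)}\ge\frac{1-\epsilon}{1+2\epsilon}\cdot\frac{TU^*}\rho.\tag{7}$$

We next discard enough traffic to fit the frame. Let $G_e(t)=\sum_{r=t+1}^T(y_e(r)-b_e(r))$. Call $(s,t)$ *kept* if $G_e(t)\le h-1$ for all $e\in p_s$, and *discarded* otherwise. Unrolling (4) gives

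$$\lambda_e(T+1)=\frac{\epsilon^2}H\sum_{t=1}^TW_e(t)\exp(\epsilon G_e(t)).$$

Charge each discarded $(s,t)$ to a link of $p_s$ with $G_e(t)>h-1$. Since the utilities are nonnegative,

$$\sum_{(s,t)\text{ discarded}}U_s(x_s(t))\le\frac H{\epsilon^2}\exp(-\epsilon(h-1))\,P_{T+1}\le\frac{P_{T+1}}{2\epsilon}\le\frac{P_{T+1}}{\epsilon(1+2\epsilon)}.$$

The kept terms therefore have total utility at least the right side of (7).

The frame has length $T'=T+3\Delta h\le(1+\epsilon)T$. Define

$$\bar x_s=\frac1{T'}\sum_{t:\,(s,t)\text{ kept}}x_s(t).$$

Consider a link $e$ that carries kept traffic, and let $t_0$ be the first time at which it does. Then

$$T'y_e(\bar x)\le\sum_{t\ge t_0}y_e(t)\le1+G_e(t_0)+\sum_{t>t_0}b_e(t)\le h+\sum_{t=1}^Tb_e(t).$$

The frame contains $e$ in at least this many slots, so it supports $\bar x$. Finally, concavity and $U_s(0)\ge0$ imply that $U(\bar x)$ is at least the kept utility divided by $T'$. Thus

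$$U(\bar x)\ge\frac{1-\epsilon}{(1+2\epsilon)(1+\epsilon)}\cdot\frac{U^*}\rho\ge(1-4\epsilon)\frac{U^*}\rho.\qquad\square$$

**Proof of Lemma 7.** (a) We have $u(c)=\mu\cdot(z-c)\le3D(c)$. Since $z$ is constant on each pair,

$$J(c)\le\sum_e\mu_e|c_e-z_e|=2\sum_e\mu_e[z_e-c_e]_+-u(c)\le6D(c).$$

(b) Put a source on every link with $z_e>0$, and first give it the utility $\min\{x_e,z_e\}$. The optimum is $\sum_ez_e\le|K|$. With capacities $c$, the utility is at most $\sum_ez_e-D(c)$. Hence the loss is at least $\delta$. For $\eta>0$, the functions

$$U_e(x)=\int_0^x\frac{dr}{1+\exp((r-z_e)/\eta)}$$

are regular and have slope at most 1. As $\eta\to0$, they converge to $\min\{x,z_e\}$ uniformly on $[0,1]$. A sufficiently small $\eta$ gives a loss of at least $\delta'$.

(c) The routes are link-disjoint and cover the support of $z$, so $\sum_sw_s=\mu\cdot z=|K|$. The rates $z_s$ are feasible. Using $-\ln r=1-r+\psi(r)$, we obtain

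$$U^*-U(x)\ge\sum_sw_s\ln\frac{z_s}{x_s}=|K|-\mu\cdot y(x)+\sum_sw_s\psi(x_s/z_s).$$

Now $|K|-\mu\cdot y(x)=u(c)+\mu\cdot(c-y(x))$. The two links of a pair carry the same load, so their unused capacities sum to at least $|c_e-c_{e'}|$. Therefore $\mu\cdot(c-y(x))\ge J(c)$. □

**Proof of Lemma 9.** Put $\beta=f/n$. If $\beta\ge1/20$, there is nothing to prove, so assume $\beta<1/20$.

Let $F(A)$ be a majority value among the copies of $A$. By expansion, the number of copies that disagree with $F$ is at most the number of violated equalities. Each copy belongs to one test. A test that fails for $(F,g)$ either is violated by the given assignment or contains such a copy. Hence at most $f$ tests fail for $(F,g)$, which is at most a fraction $\beta$ of each family.

By (T2) and the linearity theorem, $F$ differs from some $\ell_Z$ on at most a fraction $\beta$ of $\mathcal P$. All arguments of $F$ in the tests are uniformly distributed. Therefore $\ell_Z$ fails at most a fraction $3\beta$ of (T1), and at most a fraction $5\beta<1/4$ of (T3).

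If $Z$ were empty, $\ell_Z$ would fail every test in (T1). If $|Z|\ge2$, then

$$\ell_Z(A)\ell_Z(A')+\ell_Z(A\cap A')=\sum_{\substack{i,j\in Z\\ i\ne j}}\mathbf 1[i\in A]\,\mathbf 1[j\in A']\pmod2$$

is a nonzero bilinear form. For at least half of the sets $A$, it is a nonzero linear function of $A'$, and it then equals 1 for half of the sets $A'$. So $\ell_Z$ would fail at least a quarter of (T3). We conclude that $Z=\{\omega\}$ for some $\omega$.

Finally, $(\ell_Z,g)$ fails at most $3\beta n=3f$ tests in (T4). Each remaining test gives $g_v=\ell_Z(\pi^{-1}(B))=\mathbf 1[\pi(\omega)\in B]$. □

**Proof of Lemma 10.** Write $u=u(I)$. Call a variable *clean* if $I$ uses all nodes of its cycle. In that case, $I$ contains exactly the true links or exactly the false links of the cycle, and we give the variable the corresponding value. Give all other variables the value 0.

Call a condition *sound* if its channel is used and all its variables are clean. Exactly one link of a used channel is in $I$, so a sound condition holds. Each unused member of $K$ makes $O(1)$ conditions unsound. A constraint whose conditions are all sound is satisfied. Hence $O(u)$ constraints are violated, and Lemma 9 supplies an $\omega$ for which only $O(u)$ of the bits $g_v$ differ from their ideal values.

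Call a cube node *good* if $I$ uses it, its condition is sound, and its bit has the ideal value. All but $O(u)$ cube nodes are good. At a good node, the pendant link belongs to $I$ if and only if it belongs to $I_\omega$.

Suppose that a cube link of $I$, joining $B$ and $B\setminus\{i\}$, has two good ends. Both pendant links are absent from $I$, and hence from $I_\omega$. Thus $\pi(\omega)\in B$ and $\pi(\omega)\notin B\setminus\{i\}$. It follows that $i=\pi(\omega)$, so the link is in $I_\omega$. Every cube link of $I\setminus I_\omega$ therefore has an end that is not good. These links are node-disjoint, so there are $O(u)$ of them.

Now take a cube link of $I_\omega\setminus I$, and consider its even end. If that node is good, then $I$ uses it, but not through its pendant link. It is therefore an end of a cube link of $I\setminus I_\omega$. Distinct links of $I_\omega$ have distinct even ends, so there are also $O(u)$ cube links in $I_\omega\setminus I$. □

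**Proof of Lemma 11.** Write $c'=\sum_{j=1}^q\alpha_jI_{\omega_j}$ with distinct $\omega_j$, merging equal terms and adding zero weights if necessary. Fix the position of a pair within a cube, and let its labels be $i\ne i'$. In a cube with map $\pi$, the capacities of its two links differ by

$$X=\sum_j\alpha_j\big(\mathbf 1[\pi(\omega_j)=i]-\mathbf 1[\pi(\omega_j)=i']\big).$$

First suppose that the values $\pi(\omega_j)$ are independent and uniform on $[N]$. Then $X$ has the distribution of $\sum_j\alpha_j\chi_j\eta_j$. Here the $\chi_j$ are uniform signs, the $\eta_j$ are Bernoulli variables with mean $p=2/N$, and all are independent. Apply Khintchine's inequality, the Cauchy–Schwarz inequality, and Jensen's inequality in turn, with $0/0$ read as 0:

$$\mathbb E|X|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_j\alpha_j^2\eta_j\Big)^{1/2}\ge\frac1{\sqrt2}\sum_j\alpha_j\,\mathbb E\frac{\eta_j}{\sqrt{\sum_l\eta_l}}\ge\frac p{\sqrt{2(1+qp)}}\ge\sqrt{\frac2{3Nq}}.$$

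The last step uses $q\ge N$.

For a uniform $\pi\in\Pi$, the values $\pi(\omega_j)$ are instead drawn without replacement from $M$ balls, with equally many balls of each label. This sample is within total variation distance $q^2/M$ of a sample with replacement. Since $|X|\le1$ and $q^2/M\le1/(4\sqrt{Nq})$, we still have $\mathbb E|X|\ge1/(2\sqrt{Nq})$.

Every $\pi\in\Pi$ indexes the same number of cubes. Summing over the $nN/8$ pairs gives $J(c')\ge(n/16)\sqrt{N/q}$. □
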